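# How Heavy-Tailed Label Noise Changes the Width Scaling Law of Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Girardin et al. (2026) study quadratic two-layer networks trained by least squares on $n$ Gaussian inputs in dimension $d$, for a target whose spectrum decays with exponent $\gamma>1/2$. They predict that tuned weight decay gives the Bayes-optimal rate from width $(n/d)^{1/(2\gamma)}$ onwards, with far fewer parameters than samples. Their label noise is Gaussian, but only its variance enters the prediction. We determine how far this assumption can be relaxed.

For $n=\Theta(d^\alpha)$ with $1<\alpha<2$ and Student noise with $k>2$ degrees of freedom, we prove that the predicted exponents at optimal weight decay hold if and only if $k\ge4-1/\gamma$. If $k<3-1/(2\gamma)$, every local minimum of a network with no more parameters than samples misses the Bayes rate by a power of $d$, whatever the weight decay.

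For $1<\alpha\le11/10$, additional width repairs this, and we find the exponent of the optimally regularized global minimizer at every width. In the same range, width $(n/d)^{2-1/(2\gamma)}$ and a suitable weight decay make every local minimum attain the Gaussian-noise rate under any noise of finite variance. This width exponent is sharp, and some restriction on $\alpha$ is necessary. All rates hold up to factors $d^{o(1)}$.

## 1 Introduction

Solvable models make it possible to ask how large a network must be to make the best use of a dataset. For quadratic networks with a power-law target, Girardin et al. (2026) answer with a heuristic phase diagram in width, sample size and weight decay. At optimal weight decay, the error decreases until there is one neuron per detectable target direction. Further neurons do not change its exponent.

Their derivation starts by replacing the rank-one data matrices with Gaussian ones. This surrogate is invariant under rotations of the sample index, so it sees the noise vector only through its norm. It is therefore natural to expect the same diagram for every noise of finite variance.

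We show that this extension fails, and we find the law that replaces it when $n$ is not too large. Neurons can align with the inputs that carry the largest noise and fit those labels. This is harmful when a few neurons do it and harmless when many share the task. The resulting gap is statistical, since it separates even the global minimizers of narrow and wide networks.

**Model Setting.** We keep the architecture, inputs and target of Girardin et al., and change only the noise law. A network with weights $W\in\mathbb R^{p\times d}$ computes $x^\top Sx-\operatorname{Tr}S$, where $S=W^\top W/(d\sqrt p)$. The data are
$$y_\mu=x_\mu^\top S_\star x_\mu-\operatorname{Tr}S_\star+\xi_\mu,\qquad x_\mu\sim\mathcal N(0,I_d),\qquad \mu=1,\dots,n .$$
The target $S_\star$ has Haar-distributed eigenvectors and eigenvalues $s_i=c_\gamma i^{-\gamma}$, where $\gamma>1/2$ and $\sum_{i\ge1}s_i^2=1$. The inputs, the noise variables and the target are independent.

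Unless stated otherwise, $\xi_\mu$ is a Student variable with $k>2$ degrees of freedom, rescaled to a fixed variance $\Delta>0$. We use only two properties of this law:
$$\mathbb P(\pm\xi_\mu\ge t)\asymp t^{-k}\quad(t\ge1),\qquad \mathrm{KL}(\xi_\mu+t\,\|\,\xi_\mu)\lesssim t^2 .\tag{1}$$
The second holds because the log-density has a bounded second derivative.

The square loss plus $\lambda\|W\|_F^2$, divided by $2n$, is
$$\mathcal L(S)=\frac1{2n}\sum_{\mu=1}^n\big(y_\mu-x_\mu^\top Sx_\mu+\operatorname{Tr}S\big)^2+\tau\operatorname{Tr}S,\qquad \tau=\frac{\lambda d\sqrt p}{2n}.$$
It is minimized over $W$. By a *local minimum* we mean any $W$ with zero gradient and positive semidefinite Hessian. The excess test error is $\mathcal E=\|S-S_\star\|_F^2$. We let $d\to\infty$ with
$$n=\Theta(d^\alpha),\quad 1<\alpha<2,\qquad p=\Theta(d^\rho),\quad\rho>0,\qquad N:=n/d,$$
and $\tau\ge0$ any deterministic sequence. The network has more parameters than samples when $p>N$.

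The Bayes-optimal rate is the same as for Gaussian noise (Lemma 1):
$$\mathcal E_{\rm B}:=N^{-1+1/(2\gamma)} .$$
In this notation, the prediction of Girardin et al. at optimal weight decay is
$$\mathcal E\asymp p^{1-2\gamma}+\mathcal E_{\rm B},\qquad\text{attained at }\tau\asymp N^{-1/2}.\tag{2}$$

**Summary of main results.**

- For every $1<\alpha<2$, the exponents in (2) hold at all widths exactly when $k\ge4-1/\gamma$ (Results 1 and 2).
- For $k<4-1/\gamma$ and $\alpha\le11/10$, we obtain the full law at optimal weight decay. It has a new phase with width exponent $(2\gamma-1)/(2\gamma k-1)$, and it reaches $\mathcal E_{\rm B}$ at $p=N^{4-k-1/(2\gamma)}$ (Result 2).
- For $k<3-1/(2\gamma)$ and $\alpha\le11/10$, all local minima with $p\le N$ are polynomially suboptimal, while all local minima of a sufficiently wide, suitably regularized network are rate-optimal (Results 1 and 3).
- For $k<3-1/(2\gamma)$ and $1+2/k\le\alpha<2$, no width and no weight decay bring the global minimizer to the Bayes rate (Result 4).

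**Further related works.** The full-width theory is due to Erba et al. (2025) and Defilippis et al. (2026). Martin et al. (2026) treat gradient flow at extensive width. Gaussian universality has been proved for Bayes-optimal estimation at $n\asymp d^2$ (Xu et al., 2025) and for message passing with Gaussian noise (Nguyen et al., 2026).

Heavy tails are known to slow down nonparametric least squares (Han and Wellner, 2019). They also create outlying eigenvalues in random matrices with fewer than four moments (Auffinger et al., 2009). In low-rank recovery, optimal rates have been obtained by truncating the data (Fan et al., 2021) or by using a Huber loss (Huang et al., 2025). The Huber loss itself arises from giving each sample a penalized outlier variable (She and Owen, 2011), and You et al. (2020) add such variables to a factorized model. We change neither the loss nor the model. Bubeck and Sellke (2021) show that overparameterization is necessary for a different goal, smooth interpolation.

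The closest landscape results are those of McRae (2025, 2026), who controls second-order critical points under rank-one measurements. The error bounds of McRae (2025) are proportional to $\|n^{-1}\sum_\mu\xi_\mu x_\mu x_\mu^\top\|$. The largest label alone contributes order $n^{1/k}/N$ to this norm, which diverges when $k<4$ and $\alpha\le11/10$.

We borrow several techniques. Averaging the Hessian condition over neurons follows McRae (2025) and Mei et al. (2017). Building a primal-dual pair from a spectral edge follows Montanari and Sen (2016). We also use Maurey's sampling argument (Pisier, 1981) and leave-one-out resolvent identities (Silverstein and Bai, 1995). Lemma 5 extends lower isometry bounds such as those of Kueng et al. (2017) to a class of matrices that depends on the data.

**Notations.** The constants in $\lesssim$, $\asymp$, $c$ and $C$ do not depend on $d$. We write $A\prec B$ if $\mathbb P(A>d^\varepsilon B)\to0$ for every $\varepsilon>0$, and $O_\prec(B)$ for a term whose absolute value is $\prec B$. When a bound is stated for a family, such as all local minima, the exceptional event is common to the family.

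On $\mathbb R^n$, the symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ use averages over the $n$ coordinates. The ordinary Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

## 2 Width-wise scaling laws under heavy tails

Define
$$b_p=\big(pN^{2k-4}\big)^{-\frac{\gamma}{2\gamma k-1}},\qquad \Psi(p)=p^{1-2\gamma}+b_p^{\,2-1/\gamma}+\mathcal E_{\rm B},$$
and
$$\rho_1=(\alpha-1)\frac{k-2}{\gamma k-1},\qquad \rho_2=(\alpha-1)\Big(4-k-\frac1{2\gamma}\Big).$$
The middle term of $\Psi$ exceeds the first by a power of $d$ exactly when $\rho>\rho_1$, and exceeds the third exactly when $\rho<\rho_2$. Moreover $\rho_1<\rho_2$ if and only if $k<4-1/\gamma$.

For $k\ge4-1/\gamma$, the function $\Psi$ therefore reduces to (2). For smaller $k$ we have $\Psi=\Theta(d^\beta)$, where
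$$\beta=\begin{cases}-(2\gamma-1)\rho&\text{if }\rho\le\rho_1,\\[2pt] -\dfrac{2\gamma-1}{2\gamma k-1}\big(\rho+(2k-4)(\alpha-1)\big)&\text{if }\rho_1\le\rho\le\rho_2,\\[8pt] -(\alpha-1)\big(1-\tfrac1{2\gamma}\big)&\text{if }\rho\ge\rho_2 .\end{cases}$$

All numbered Results are proved in the appendices. Throughout, $C_0$ is a sufficiently large constant depending on $\Delta$.

**Result 1 (Lower bound for narrow networks).** *Let $1<\alpha<2$ and $2<k<4-1/\gamma$. Suppose that $\rho\le\alpha-1$ and $\rho<\rho_2$. For any $\tau\ge0$, every local minimum satisfies $\Psi(p)\prec\mathcal E$.*

These hypotheses include the width $N^{1/(2\gamma)}$ at which (2) reaches $\mathcal E_{\rm B}$. So (2) fails by a power of $d$ whenever $k<4-1/\gamma$.

**Result 2 (Scaling law at optimal weight decay).** *Suppose either that $k>2$ and $1<\alpha\le11/10$, or that $k\ge4-1/\gamma$ and $1<\alpha<2$. Let $\rho>0$.*

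*(a) For $\tau=\max(C_0N^{-1/2},b_p)$, every global minimizer satisfies $\mathcal E\prec\Psi(p)$.*

*(b) For any $\tau\ge0$, a global minimizer selected as a function of the data satisfies $\Psi(p)\prec\mathcal E$.*

The exponents have a simple informal explanation. Fix a level $b\ge N^{-1/2}$. About $n(bN)^{-k}$ labels have noise above $bN$, and fitting one of them requires trace about $bN/d$. Fitting all of them requires trace
$$T_b:=N(bN)^{1-k}.\tag{3}$$
Shared among $p$ neurons, this trace costs test error at least $T_b^2/p$. To leave these labels unfitted, the network must suppress eigenvalues below $b$, which costs $b^{2-1/\gamma}$ in lost signal. The level $b_p$ balances the two costs:
$$T_{b_p}^2/p=b_p^{\,2-1/\gamma}.\tag{4}$$

For $k<4-1/\gamma$ and $\alpha\le11/10$, this gives three phases.

- **Approximation phase**, $\rho<\rho_1$. The error comes from the target directions beyond the $p$-th, as with Gaussian noise.
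- **Outlier phase**, $\rho_1<\rho<\rho_2$. New neurons reduce the cost of fitting large labels. The width exponent is divided by $2\gamma k-1$, and the optimal $\tau$ decreases with $p$.
- **Plateau**, $\rho>\rho_2$. Fitting large labels costs less than $\mathcal E_{\rm B}$, and the Gaussian-noise rate returns.

## 3 Rates below and above the parameter count

**A width that suffices for every noise law.** The next statement requires neither a tail assumption nor global optimization.

**Result 3 (Wide networks).** *Let $1<\alpha\le11/10$, and let the noise be i.i.d. with mean zero and variance $\Delta$, but otherwise arbitrary. If $p\ge N^{2-1/(2\gamma)}$ and $\tau=C_0N^{-1/2}$, then every local minimum satisfies $\mathcal E\prec\mathcal E_{\rm B}$.*

Letting $k\downarrow2$ in Result 2(b) shows that the exponent $2-1/(2\gamma)$ cannot be lowered. The proof shows that the training residual is close to a version of the noise capped from above at $\tau N$. In this sense, the extra neurons turn the square loss into a one-sided Huber loss.

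**Overparameterization can be necessary.** If $k<3-1/(2\gamma)$, then $\rho_2>\alpha-1$. By Result 1, every local minimum with $pd\le n$ then has error at least
$$\Psi(N)\asymp N^{-\frac{(2k-3)(2\gamma-1)}{2\gamma k-1}}\gg\mathcal E_{\rm B},$$
up to a factor $d^{o(1)}$. Yet $N^{1/(2\gamma)}\ll N$ neurons suffice to represent the target to accuracy $\mathcal E_{\rm B}$.

For example, take $\gamma=1$, $k=9/4$ and $\alpha\le11/10$. The errors of global minimizers at optimal weight decay are as follows.

| Width $p$ | Parameters per sample | Prediction (2) | Student noise |
|---|---|---|---|
| $N^{1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-2/7}$ |
| $N$ | $1$ | $N^{-1/2}$ | $N^{-3/7}$ |
| $N^{5/4}$ | $N^{1/4}$ | $N^{-1/2}$ | $N^{-1/2}$ |

**A restriction on the sample size is necessary.** When $n$ is close to $d^2$, the large labels span too few directions for their cost to be spread further.

**Result 4 (When width does not suffice).** *Let $2<k<3-1/(2\gamma)$ and $1+2/k\le\alpha<2$. For any $\rho>0$ and $\tau\ge0$, every global minimizer satisfies $\Psi(N)\prec\mathcal E$.*

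## 4 Discussion and limitations

These results do not contradict Girardin et al., who assume Gaussian noise. They locate the limit of the law (2) among Student noises. Below $k=4-1/\gamma$, the exponents depend on a feature of the noise that the Gaussian surrogate cannot see.

We have not optimized the constant $11/10$, which comes from the error terms in Lemma 7. The largest $\alpha$ for which width restores the Bayes rate remains open. So does the upper bound in Result 2(a) for local minima at intermediate widths.

We determine exponents only, for Gaussian inputs and deterministically tuned weight decay. The lower bounds beyond $\mathcal E_{\rm B}$ concern the square loss. An estimator that truncates the labels avoids them (Lemma 1).

## A Preliminaries

We rescale $W$ so that $S=W^\top W$. Let $X$ be the $n\times d$ input matrix, and set
$$G_\mu=x_\mu x_\mu^\top-I,\qquad \mathcal A(H)_\mu=\langle G_\mu,H\rangle,\qquad \mathcal A^*(v)=\frac1n\sum_\mu v_\mu G_\mu .$$
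Let $P_K$ project onto the top $K$ eigenvectors of $S_\star$, and let $S_K=P_KS_\star$. Except in Lemma 1, we condition on $S_\star$. Bounds on random quantities hold with probability tending to one. We often use that a nonnegative variable is $\prec$ its conditional mean.

**Standard estimates.** The concentration inequalities used below are in Vershynin (2018). Symmetrization and contraction are in Ledoux and Talagrand (1991).

**(F1)** For fixed symmetric $H$, we have $\mathbb E\langle G_\mu,H\rangle^2=2\|H\|_F^2$ and $\mathbb E[\langle G_\mu,H\rangle G_\mu]=2H$. For any fixed $D$, each of the following holds with probability at least $1-d^{-D}$.

- A centered Gaussian quadratic form with matrix $H$ is $O(\|H\|_F\log d)$.
- A fixed set of $j$ rows of $X$ has operator norm $O(\sqrt j+\sqrt d)$. If $j\gg d$, its smallest singular value is at least $\sqrt j/2$.

**(F2)** For fixed $v$, Bernstein's inequality on a net gives $\|\mathcal A^*(v)\|\lesssim N^{-1/2}\|v\|_2+\|v\|_\infty/N$, with high probability and in expectation. Since $\mathbb EG_\mu^2=(d+1)I$, we also have $\|P_K\mathcal A^*(v)\|_F\prec\sqrt{K/N}\,\|v\|_2$.

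**(F3)** Uniformly in symmetric $H$, we have $\|\mathcal A(H)\|_1\prec\|H\|_F+N^{-1/2}\|H\|_*$ (compare Cai and Zhang, 2015). Indeed, symmetrization and contraction with random signs $\sigma$ give
$$\mathbb E\sup_{\|H\|_*\le1}\big(\|\mathcal A(H)\|_1-\mathbb E\|\mathcal A(H)\|_1\big)\le2\,\mathbb E\|\mathcal A^*(\sigma)\|\lesssim N^{-1/2}.$$

**(F4)** We have $\|\xi\|_2+\|y\|_2\lesssim1$. Under (1), for deterministic $B\ge1$,
$$\|\xi\mathbf 1_{|\xi|>B}\|_1\prec B^{1-k},\qquad\|\xi\mathbf 1_{|\xi|>B}\|_2^2\prec B^{2-k}.$$

**(F5)** We have $\|S_\star-S_K\|_F^2\asymp K^{1-2\gamma}$ for $K\le d/2$. Every network of width $p\le d$ has $\mathcal E\ge\|S_\star-S_p\|_F^2$.

**Optimality conditions.** Let $r=y-\mathcal A(S)$ and $\widehat\Lambda=\nabla\mathcal L(S)=\tau I-\mathcal A^*(r)$. At a local minimum, $\widehat\Lambda S=0$. Taking the trace gives $\tau\operatorname{Tr}S=\langle y,\mathcal A(S)\rangle-\|\mathcal A(S)\|_2^2$, so
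$$\|\mathcal A(S)\|_2\le\|y\|_2\lesssim1,\qquad\tau\operatorname{Tr}S\lesssim1.\tag{5}$$

Perturb one row $w$ of $W$ in a direction $z$. The second-order term of the objective is
$$z^\top\widehat\Lambda z+\frac2n\sum_\mu\big((w\cdot x_\mu)(z\cdot x_\mu)-w\cdot z\big)^2\ge0 .$$
Averaging over $z\sim\mathcal N(0,Q)$ gives, for every $Q\succeq0$,
$$-\langle\widehat\Lambda,Q\rangle\le\frac4n\sum_\mu(w\cdot x_\mu)^2\,x_\mu^\top Qx_\mu+4\,w^\top Qw.\tag{6}$$

**Lemma 1 (Bayes rate).** *Under (1), every estimator satisfies $\mathcal E_{\rm B}\prec\mathcal E$, and some estimator satisfies $\mathcal E\lesssim\mathcal E_{\rm B}$.*

*Proof.* Let $K=\lceil N^{1/(2\gamma)}\log d\rceil$, and condition on $X$ and $S_K$. The matrix $V=S_\star-S_K$ is uniform on an orbit of $SO(d-K)$. By (1), its mutual information with the labels, averaged over $X$, is $I\lesssim n\|V\|_F^2=o(Kd)$.

Fix $V_1$ on the orbit. Splitting $\operatorname{Tr}V$ at index $\sqrt{Kd}$ and applying Cauchy–Schwarz gives
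$$\mathbb E\langle V,V_1\rangle=\frac{(\operatorname{Tr}V)^2}{d-K}=o(\|V\|_F^2).$$
As a function of the rotation, $\langle V,V_1\rangle$ has Lipschitz constant $2\|V\|\,\|V\|_F\lesssim\|V\|_F^2/\sqrt K$. By concentration on $SO(d-K)$, it exceeds $\|V\|_F^2/2$ with probability at most $e^{-cKd}$.

Hence every Frobenius ball of radius $\|V\|_F/2$ has prior mass at most $e^{-cKd}$. Fano's inequality (Duchi and Wainwright, 2013) bounds the probability of estimating $V$ within this radius by $(I+\log2)/(cKd)=o(1)$. With (F5), this proves the lower bound.

For the upper bound, let $Y=\frac12\mathcal A^*(y\mathbf 1_{|y|\le\sqrt N})$, following Fan et al. (2021). For a unit vector $w$, put $\chi=(w\cdot x_\mu)^2-1$. Then $\mathbb E\,y_\mu^2|\chi|^j\le C^jj!$ for all $j\ge1$. The case $j=1$ bounds the truncation bias of $w^\top Yw$ by $CN^{-1/2}$. The cases $j\ge2$ and Bernstein's inequality on a net then give $\|Y-S_\star\|\lesssim N^{-1/2}$.

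For $J=\lceil N^{1/(2\gamma)}\rceil$, the best rank-$J$ approximation of $Y$ therefore has squared error $\lesssim J/N+J^{1-2\gamma}\asymp\mathcal E_{\rm B}$. ∎

## B Proof of Result 1: narrow networks

The first lemma shows that a small test error requires a large weight decay.

**Lemma 2.** *Let $b\ge N^{-1/2}$ be deterministic. Set $M=n(bN)^{-k}$ and $m=nM/d^2=T_b/b$, and suppose that $m\ge1$. At any width, every local minimum satisfies*
$$b\prec\tau+\sqrt{\mathcal E/p}+\frac{\sqrt{\min(p,M)\,\mathcal E}}m .$$

*Proof.* Condition on $\xi$, and let $\mathcal O=\{\mu:\xi_\mu\ge bN\}$. Since $d/N\le M\le dN^{1-k/2}$, we have $|\mathcal O|\asymp M\ll d$. We test (6) with
$$Q=d^{-2}\sum_{\mu\in\mathcal O}x_\mu x_\mu^\top .$$
By (F1), $\operatorname{Tr}Q\asymp M/d$, $\|Q\|\lesssim1/d$ and $\|Q\|_F^2\lesssim M/d^2$.

Put $c_\mu=\mathcal A(Q)_\mu$. For $\mu\in\mathcal O$ we have $|x_\mu|^4/d^2\le x_\mu^\top Qx_\mu\le C$, so $1/2\le c_\mu\le C$. For $\mu\notin\mathcal O$, the input $x_\mu$ is independent of $Q$, so $x_\mu^\top Qx_\mu\lesssim(M/d)\log d$. We estimate $\langle\mathcal A^*(r),Q\rangle=n^{-1}\sum_\mu c_\mu r_\mu$ from both sides, using $r=\xi-\mathcal A(S-S_\star)$.

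*Samples in $\mathcal O$.* The noise contributes $\sum_{\mathcal O}c_\mu\xi_\mu\gtrsim MbN$. The matrix $Y=\sum_{\mathcal O}c_\mu G_\mu$ satisfies $\|Y\|\lesssim d$ and $\|Y\|_F\lesssim d\sqrt M$. Hence $|\langle Y,S-S_\star\rangle|\lesssim d\sqrt{M\mathcal E}$.

If $p\le M$, a better bound is available. By (F5), $\|S-S_p\|_*\le2\sqrt{2p\mathcal E}$. By (F1), $|\langle Y,S_\star-S_p\rangle|\prec M$. In all cases,
$$|\langle Y,S-S_\star\rangle|\prec d\sqrt{\min(p,M)\,\mathcal E}+M .$$

*Samples outside $\mathcal O$.* Condition also on $Q$. The sum $n^{-1}\sum_{\mu\notin\mathcal O}c_\mu\xi_\mu$ is centered, with variance $\lesssim M/(nd^2)$. The matrix $V=n^{-1}\sum_{\mu\notin\mathcal O}c_\mu G_\mu$ satisfies
$$\mathbb E\|V\|_F^2\lesssim(1+d^2/n)\|Q\|_F^2\lesssim M/n .$$
Thus $|\langle V,S-S_\star\rangle|\prec\sqrt{M\mathcal E/n}$ for all $S$.

Combining the two groups of samples gives
$$\frac dM\langle\mathcal A^*(r),Q\rangle\ge cb-O_\prec\Big(\frac{\sqrt{\min(p,M)\,\mathcal E}}m+\sqrt{\frac{\mathcal E}m}+\frac1N+\frac1{\sqrt n}\Big).\tag{7}$$

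*The upper bound.* Rotating the neurons preserves local minimality. We may therefore assume that the rows of $W$ are orthogonal, with squared norms $t_1\ge\dots\ge t_p$. Apply (6) to the last row. By (F1), the samples in $\mathcal O$ contribute $\lesssim t_pd/n\le t_pM/d$, and all remaining terms contribute $\prec t_pM/d$. Hence
$$\frac dM\langle\mathcal A^*(r),Q\rangle\prec\tau+t_p.\tag{8}$$

If $p>d$, then $t_p=0$. Otherwise, the Hoffman–Wielandt inequality gives $\sum_{p/2\le j\le p}(t_j-s_j)^2\le\mathcal E$, so $t_p\lesssim\sqrt{\mathcal E/p}+p^{-\gamma}$. Using (F5) when $p\le d/2$, we obtain $t_p\lesssim\sqrt{\mathcal E/p}+d^{-1/2}$ at every width.

Now compare (7) and (8). The terms $1/N$, $n^{-1/2}$ and $d^{-1/2}$ are smaller than $b$ by a power of $d$. Finally, $m^{-1/2}\le p^{-1/2}+\sqrt{\min(p,M)}/m$. This follows from the AM–GM inequality if $p\le M$, and from $M\ge m$ otherwise. ∎

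The next two lemmas show that a large weight decay destroys signal.

**Lemma 3.** *For every $K\le d$, every local minimum satisfies*
$$\mathcal E\ge Ks_K^2/2\qquad\text{or}\qquad\tau\sqrt{K/2}\le\|P_K\mathcal A^*(r)\|_F .$$

*Proof.* Let $\Pi$ project onto the range of $S$. Then
$$\mathcal E\ge\|(I-\Pi)S_\star\|_F^2\ge s_K^2\big(K-\|P_K\Pi\|_F^2\big).$$
Also $\widehat\Lambda S=0$ gives $\mathcal A^*(r)\Pi=\tau\Pi$, so $\|P_K\mathcal A^*(r)\|_F\ge\tau\|P_K\Pi\|_F$. The two alternatives correspond to $\|P_K\Pi\|_F^2$ being below or above $K/2$. ∎

**Lemma 4.** *For deterministic $K\le d$, uniformly in $v\in\mathbb R^n$,*
$$\|P_K\mathcal A^*(v)\|_F\prec\|v\|_1+\sqrt{K/N}\,\|v\|_2 .$$

*Proof.* Fix $\sigma\in\{0,\pm1\}^n$ with $j$ nonzero entries. By Jensen's inequality, replacing $G_\mu$ by $x_\mu x_\mu^\top-x_\mu'x_\mu'^\top$, with $x'_\mu$ an independent copy, can only increase the moments of $\|\sum_\mu\sigma_\mu P_KG_\mu\|_F$. This difference equals $zz'^\top+z'z^\top$ for the independent standard Gaussians $z,z'=(x_\mu\pm x'_\mu)/\sqrt2$.

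The $L^t$ norm is therefore at most twice that of $\|Z^\top Z'\|_F$, where $Z$ and $Z'$ are independent Gaussian matrices of sizes $j\times K$ and $j\times d$. Given $Z$, this variable has mean at most $\sqrt d\,\|Z\|_F$ and is $\|Z\|$-Lipschitz in $Z'$. Its $L^t$ norm is thus
$$\lesssim\sqrt d\,\big(\sqrt{jK}+\sqrt t\big)+\sqrt t\,\big(\sqrt j+\sqrt K+\sqrt t\big).$$
Take $t=3j\log(2n)$. Markov's inequality and a union bound over all $j$ and the at most $(2n)^j$ patterns give
$$\Big\|\sum_\mu\sigma_\mu P_KG_\mu\Big\|_F\prec\sqrt{dKj}+j\qquad\text{for all }\sigma .$$

Finally, write $v=\int_0^\infty\operatorname{sign}(v)\mathbf 1_{|v|>s}\,ds$, and let $j(s)=\#\{\mu:|v_\mu|>s\}$. Then $\int j(s)\,ds=n\|v\|_1$ and $\int\sqrt{j(s)}\,ds\lesssim\sqrt{n\log n}\,\|v\|_2$. Integrating the last display proves the claim. ∎

Apply (F2) to $\xi$, and apply Lemma 4 to $\mathcal A(S-S_\star)$, whose $\|\cdot\|_2$ norm is bounded by (5). For deterministic $J\le d/2$, bound $\|\mathcal A(S-S_J)\|_1$ by (F3) and $\|\mathcal A(S_\star-S_J)\|_1$ by (F1). Every local minimum then satisfies
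$$\|P_K\mathcal A^*(r)\|_F\prec\sqrt{K/N}+\sqrt{\mathcal E}+J^{1/2-\gamma}+N^{-1/2}\|S-S_J\|_* .\tag{9}$$

**Proof of Result 1.** Let $b=b_p$. Since $\rho<\rho_2$, we have $b\ge d^\delta N^{-1/2}$ for some $\delta>0$, so the third term of $\Psi$ is dominated by the second. The first term is a lower bound by (F5). It remains to prove $b^{2-1/\gamma}\prec\mathcal E$ when $b\ge p^{-\gamma}$.

Let $K=\lceil b^{-1/\gamma}\rceil\le p$. By (4), $m=\sqrt{p\,b^{-1/\gamma}}\ge1$. Lemma 2 gives
$$b\prec\tau+\sqrt{\mathcal E/K}.$$
If $\mathcal E\ge Ks_K^2/2$, we are done. Otherwise, use Lemma 3 and (9) with $J=p$. Since $p\lesssim N$, the last three terms of (9) are $\lesssim\sqrt{\mathcal E}$, and so
$$\tau\prec N^{-1/2}+\sqrt{\mathcal E/K}.$$
The term $N^{-1/2}$ is smaller than $b$ by a power of $d$. Hence $b^{2-1/\gamma}\le Kb^2\prec\mathcal E$. ∎

## C Proof of the upper bounds

Throughout this appendix, $C_0N^{-1/2}\le\tau\le1$. We condition on a noise vector with $\|\xi\|_2\lesssim1$. The tail assumption is used only in bounds that involve $T_\tau$, defined in (3).

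Let $\xi^\circ$ be $\xi$ rounded towards zero to a multiple of $N^{-1/2}$. Call a vector $\tilde r$ that depends only on $\xi$ a *certificate* if:

1. $|\tilde r_\mu|\le|\xi_\mu|$ for all $\mu$, and samples with equal $\xi^\circ_\mu$ have equal $\tilde r_\mu$;
2. with high probability, $\Lambda:=\tau I-\mathcal A^*(\tilde r)$ is positive definite and $\operatorname{Tr}\Lambda^{-1}\lesssim d/\tau$.

By Chebyshev's inequality, at least $3n/4$ samples have $|\xi_\mu|\lesssim1$. On these samples, $\xi^\circ$ takes $O(\sqrt N)$ values. Let $L=\lceil dN^{1/4}\rceil$. Since $L\sqrt N=o(n)$, we can partition at least $n/2$ samples into *blocks* of size $4L$ on which $\xi^\circ$ is constant.

### C.1 A lower isometry adapted to the certificate

The usual lower isometry has an error term $N^{-1/2}\|H\|_*$, which is too large once $p\gg N$. The next lemma improves it for matrices concentrated near the bottom of the spectrum of $\Lambda$.

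**Lemma 5.** *Let $\tilde r$ be a certificate. Uniformly over symmetric $H_1$, over $H_2\succeq0$, and over vectors $v$ that are constant on each block, the matrix $H=H_1+H_2$ satisfies*
$$\|H\|_F\prec\|\mathcal A(H)-v\|_1+\omega,\qquad\omega:=\frac{\|H_1\|_*}{\sqrt N}+\Big(\operatorname{Tr}H_2\;\langle\Lambda,H_2\rangle\;\frac{\operatorname{Tr}\Lambda^{-1}}n\Big)^{1/2}.$$

*Proof.* The matrix $\Lambda$ depends on a block only through the sum of $x_\mu x_\mu^\top$ over that block. Multiplying the $4L\times d$ data matrix of a block on the left by an orthogonal matrix therefore preserves both $\Lambda$ and the law of $X$.

Let $\mathcal K=\{H_1+H_2:\omega\le1\}$, with $\mathcal K=\{0\}$ if $\Lambda$ is not positive definite. This set depends only on $\Lambda$.

*Step 1: a ghost sample inside each block.* Cut each block into quarters $X^1,\dots,X^4$ of $L$ rows. Matching their rows gives at least $n/8$ quadruples $(x_j^1,\dots,x_j^4)$ in total. Define
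$$D_j=x_j^1x_j^{1\top}-x_j^2x_j^{2\top},\qquad\Phi(H)=\frac1n\sum_j|\langle D_j,H\rangle| .$$
Define $D'_j$ and $\Phi'$ in the same way from $x_j^3$ and $x_j^4$. The triangle inequality gives $\Phi(H)\le\|\mathcal A(H)-v\|_1$.

Swapping $D_j$ with $D'_j$ for any set of indices preserves their joint law with $\Lambda$. Symmetrization and contraction, with independent signs $\sigma_j$, yield
$$\mathbb E\sup_{\mathcal K}(\Phi'-\Phi)\le2\,\mathbb E\sup_{H\in\mathcal K}\langle Z,H\rangle,\qquad Z=\frac1n\sum_j\sigma_jD_j.\tag{10}$$

Now replace each $X^3$ by $OX^3$, with $O$ an independent Haar orthogonal matrix. This changes neither $\Lambda$, nor $\Phi$, nor the law of $X$. By Jensen's inequality, (10) remains true with $\mathbb E_O\Phi'$ in place of $\Phi'$.

Given $X$, the variable $\langle D'_j,H\rangle$ is now $\theta^\top A\theta$ minus a constant, where $A=X^3HX^{3\top}$ and $\theta$ is uniform on the unit sphere of $\mathbb R^L$. Its variance is
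$$\frac{2\big(\|A\|_F^2-(\operatorname{Tr}A)^2/L\big)}{L(L+2)}\gtrsim\|H\|_F^2,$$
by $\operatorname{rank}A\le d\le L/2$ and (F1). Quadratic polynomials on the sphere have comparable $L^1$ and $L^2$ norms. Hence $\mathbb E_O\Phi'(H)\gtrsim\|H\|_F$ for all $H$.

By Markov's inequality and homogeneity, it now suffices to show that the right side of (10) is $O(\log^2d)$.

*Step 2: the Rademacher average.* For $0\le i\le\lceil\log_2d\rceil$, let $d_i=\min(2^i,d)$. Let $\Pi_i$ project onto the eigenvectors of the $d_i$ smallest eigenvalues of $\Lambda$, and set $Z_i=\Pi_iZ\Pi_i$. The matrix Khintchine inequality gives
$$\mathbb E_\sigma\|Z_i\|\lesssim\frac{\sqrt{\log d}}n\,\|X\|\max_\mu|\Pi_ix_\mu|,$$
where the maximum runs over samples in blocks.

Rotate a whole block $Y$ by an independent Haar matrix. Each of its rows becomes $Y^\top\theta$, with $\theta$ uniform on the unit sphere of $\mathbb R^{4L}$ and independent of $(Y,\Pi_i)$. The norm $|\Pi_iY^\top\theta|$ is at most $\|Y\|$ times the norm of a rank-$d_i$ projection of $\theta$. Concentration on the sphere gives $\mathbb E\max_\mu|\Pi_ix_\mu|^2\lesssim d_i\log d$. Therefore
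$$\mathbb E\|Z_i\|\lesssim\sqrt{d_i/n}\,\log d.\tag{11}$$

Let $\Xi_i=\Pi_i-\Pi_{i-1}$, with $\Pi_{-1}=0$. Telescoping gives
$$\langle Z,H_2\rangle=\sum_i\langle Z_i,\Xi_iH_2\Pi_i+\Pi_{i-1}H_2\Xi_i\rangle\le2\sum_i\|Z_i\|\sqrt{\operatorname{Tr}(\Xi_iH_2)\operatorname{Tr}H_2}.$$
The $j$-th smallest eigenvalue of $\Lambda$ is at least $j/\operatorname{Tr}\Lambda^{-1}$. Hence
$$\operatorname{Tr}(\Xi_iH_2)\le\frac{2\langle\Lambda,H_2\rangle\operatorname{Tr}\Lambda^{-1}}{d_i}.$$
Also $\langle Z,H_1\rangle\le\|Z\|\,\|H_1\|_*$, and $Z$ is the last of the $Z_i$. It follows that
$$\sup_{H\in\mathcal K}\langle Z,H\rangle\lesssim\sum_i\sqrt{n/d_i}\,\|Z_i\| .$$
By (11), its expectation is $O(\log^2d)$. ∎

### C.2 From the objective to the test error

Fix a certificate and a deterministic $K$ with $1\le K\le\lceil\tau^{-1/\gamma}\rceil$. For $S\succeq0$, write $r=y-\mathcal A(S)$ and $S_\perp=(I-P_K)S(I-P_K)$. Expanding the square shows that $\mathcal L(S)$ differs by a constant from
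$$\mathcal D(S)=\tfrac12\|r-\tilde r\|_2^2+\langle\Lambda,S-S_K\rangle .$$

**Lemma 6.** *Let $g\ge K^{1-2\gamma}$ be deterministic. For any family of matrices $S\succeq0$ with $\operatorname{Tr}S\lesssim1/\tau$ and $\mathcal D(S)\prec g$,*
$$\mathcal E+\|r-\tilde r\|_2^2+\langle\Lambda,S_\perp\rangle\prec g .$$

*Proof.* Write $H=S-S_K=H_1+S_\perp$, where $H_1=P_KH+(I-P_K)HP_K$. Then
$$\|H_1\|_*\le2\sqrt K\,\|H\|_F,\qquad|\langle\Lambda,H_1\rangle|\le2\|P_K\Lambda\|_F\|H\|_F .$$
By (F2), $\|P_K\Lambda\|_F^2\prec\tau^2K\lesssim g$. The hypothesis on $\mathcal D$ therefore gives
$$\|r-\tilde r\|_2^2+\langle\Lambda,S_\perp\rangle\prec g+\sqrt g\,\|H\|_F.\tag{12}$$

Apply Lemma 5 with $H_2=S_\perp$ and $v=\xi^\circ-\tilde r$. We have
$$\mathcal A(H)-v=(\xi-\xi^\circ)+\mathcal A(S_\star-S_K)-(r-\tilde r),$$
and $\operatorname{Tr}S_\perp\operatorname{Tr}\Lambda^{-1}/n\lesssim1/(\tau^2N)\lesssim1$. Hence
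$$\|H\|_F\prec\sqrt g+\|r-\tilde r\|_2+\sqrt{K/N}\,\|H\|_F+\langle\Lambda,S_\perp\rangle^{1/2}.$$
The ratio $K/N\lesssim\mathcal E_{\rm B}$ is a negative power of $d$, so the third term can be absorbed. With (12), we get $\|H\|_F^2\prec g+\sqrt g\,\|H\|_F$, and thus $\|H\|_F^2\prec g$. The claim follows from (12) and (F5). ∎

For global minimizers we always take
$$K=\min\big(\lfloor p/2\rfloor,\lceil\tau^{-1/\gamma}\rceil\big),\qquad\text{so that}\qquad K^{1-2\gamma}\asymp p^{1-2\gamma}+\tau^{2-1/\gamma}.\tag{13}$$

### C.3 Truncation, and Result 2(a) for $k\ge4-1/\gamma$

Let $\tilde r=\xi^\circ\mathbf 1_{|\xi^\circ|\le c\tau N}$, with $c$ a small constant. By (F2), $\Lambda\succeq(\tau/2)I$, so $\tilde r$ is a certificate for every $1<\alpha<2$. By (F1) and (F4),
$$\mathcal D(S_K)\prec K^{1-2\gamma}+(\tau N)^{2-k}=K^{1-2\gamma}+\tau T_\tau .$$
A global minimizer satisfies $\mathcal D(S)\le\mathcal D(S_K)$ and (5). Lemma 6 gives
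$$\mathcal E+\tau\operatorname{Tr}S_\perp\prec K^{1-2\gamma}+\tau T_\tau.\tag{14}$$
If $k\ge4-1/\gamma$, then $\tau T_\tau\lesssim N^{1-k/2}\le\mathcal E_{\rm B}$. This proves Result 2(a) in that case.

### C.4 A certificate at the spectral edge

For heavier tails we must remove the term $\tau T_\tau$. We do so by making $\Lambda$ nearly singular and fitting the large labels with its bottom eigenvectors. For the rest of this appendix, $\alpha\le11/10$, so $N\lesssim d^{1/10}$.

**Lemma 7.** *Let $1/N\lesssim\kappa\le1$ and $U=1+N\sqrt\kappa$. Let $u_\mu\in(-1,U]$ be deterministic, put $a_\mu=u_\mu/(1+u_\mu)$, and suppose that*
$$\sum_\mu u_\mu^2=(1-\kappa)d,\qquad\sum_\mu a_\mu^2\le d .$$
*With high probability, the matrix*
$$\Theta=\Big(d+\sum_\mu u_\mu\Big)I-\sum_\mu a_\mu x_\mu x_\mu^\top$$
*is positive definite and $\operatorname{Tr}\Theta\le3d^2$. Its inverse $R$ satisfies*
$$\operatorname{Tr}R\le2,\qquad\operatorname{Tr}R\lesssim\kappa d\operatorname{Tr}R^2,\qquad\max_\mu\Big|\frac{|Rx_\mu|^2}{(1+u_\mu)^2\operatorname{Tr}R^2}-1\Big|\le\frac\kappa{\sqrt N}.$$

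*Proof.* Let $\eta_0=\kappa/(4U)$. For $-1<\eta\le\eta_0$, define
$$F(\eta)=\frac d{1+\eta}+\sum_\mu\frac{u_\mu}{1-\eta u_\mu}-d-\sum_\mu u_\mu=-\eta\Big[\frac d{1+\eta}-\sum_\mu\frac{u_\mu^2}{1-\eta u_\mu}\Big].\tag{15}$$
The bracket is at least $\kappa d/2$. For $\eta\le0$, this follows from $1-\eta u_\mu\ge1+\eta$. For $\eta\ge0$, it follows because both $1/(1+\eta)$ and $1-\eta u_\mu$ are at least $1-\kappa/4$.

Set
$$\nu=\frac{\kappa d\eta_0}4\asymp\frac{\kappa^{3/2}d}N\gtrsim d^{3/4},\qquad\varepsilon_1=\frac{\log d}{\sqrt\nu},\qquad\varepsilon_2=\frac{U\sqrt N\varepsilon_1}\kappa\asymp\frac{N^2\log d}{\kappa^{5/4}\sqrt d}.$$
Our assumption on $\alpha$ gives
$$\frac{\sqrt N\varepsilon_2}\kappa\lesssim\frac{N^{19/4}\log d}{\sqrt d}\to0,\qquad\text{and hence}\qquad\frac{\sqrt N\varepsilon_1}\kappa=o(\eta_0).\tag{16}$$

*Step 1: positivity.* We use the Gaussian min-max inequality (Gordon, 1985; Thrampoulidis et al., 2015) in the following form. Let $(w,v)$ and $z$ range over compact sets, with $|w|=1$, and let $\psi$ be continuous. Let $\mathsf g\in\mathbb R^n$ and $\mathsf h\in\mathbb R^d$ be independent standard Gaussians. Then
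$$\mathbb P\Big(\max_{w,v}\min_z\,[z^\top Xw+\psi(v,z)]>t\Big)\le2\,\mathbb P\Big(\max_{w,v}\min_z\,[z\cdot\mathsf g+|z|\,\mathsf h\cdot w+\psi(v,z)]\ge t\Big).$$

Take $\psi=\sum_\mu a_\mu v_\mu^2-z\cdot v$, with $|v|\le n$ and $|z|\le4n$. Choosing $v=Xw$ shows that the left max-min is at least $\lambda_{\max}(\sum_\mu a_\mu x_\mu x_\mu^\top)$ whenever $\|X\|\le n$.

On the right, choose $z=2(v-\mathsf g)/(1+\eta_0)$, which is allowed whenever $|\mathsf g|\le n$. Since $2|v-\mathsf g||\mathsf h|\le|v-\mathsf g|^2+|\mathsf h|^2$, the right max-min is at most
$$\max_v\Big[\sum_\mu a_\mu v_\mu^2+\frac{|\mathsf h|^2-|v-\mathsf g|^2}{1+\eta_0}\Big]\le\frac{|\mathsf h|^2}{1+\eta_0}+\sum_\mu\frac{u_\mu\mathsf g_\mu^2}{1-\eta_0u_\mu}.$$
By (F1), the last expression is $d+\sum_\mu u_\mu+F(\eta_0)+O(\sqrt d\log d)$. Since $F(\eta_0)\le-2\nu$, we obtain $\Theta\succeq\nu I$.

The same argument applies to $\Theta^{(\mu)}=\Theta+a_\mu x_\mu x_\mu^\top$, because omitting one sample changes the mean of the last expression by at most $2$ upwards. A union bound gives $\Theta^{(\mu)}\succeq\nu I$ for all $\mu$.

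Since $u_\mu-a_\mu=u_\mu a_\mu$ and $\sum_\mu u_\mu a_\mu\le d$, (F1) also gives $\operatorname{Tr}\Theta\le3d^2$. By Cauchy–Schwarz, $\operatorname{Tr}R\ge1/3$ and $\|R\|_F\ge1/(3\sqrt d)$.

*Step 2: the trace of $R$.* For $s\in[0,d]$, put
$$R_s=(\Theta+sI)^{-1},\qquad R_s^{(\mu)}=(\Theta^{(\mu)}+sI)^{-1},\qquad q_\mu=x_\mu^\top R_s^{(\mu)}x_\mu .$$
The difference $R_s-R_s^{(\mu)}$ has rank at most one and norm at most $1/\nu$. Moreover $\|R_s^{(\mu)}\|_F^2\le\operatorname{Tr}R_s^{(\mu)}/\nu$.

Apply (F1) on a grid of mesh $1/d$ in $s$, noting that $q_\mu$ and $\operatorname{Tr}R_s$ are $O(1)$-Lipschitz in $s$. This gives $|q_\mu-\operatorname{Tr}R_s|\lesssim\varepsilon_1$ for all $\mu$ and all $s$ with $\operatorname{Tr}R_s\le2$.

The Sherman–Morrison formula reads
$$R_sx_\mu=\frac{1+u_\mu}{1-u_\mu(q_\mu-1)}\,R_s^{(\mu)}x_\mu.\tag{17}$$
Taking the trace of $(\Theta+sI)R_s=I$ therefore gives
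$$d=\Big(d+\sum_\mu u_\mu+s\Big)\operatorname{Tr}R_s-\sum_\mu\frac{u_\mu q_\mu}{1-u_\mu(q_\mu-1)}.$$

Suppose that $\operatorname{Tr}R_s=1+\eta\in[1/3,1+\eta_0]$. Then all $q_\mu$ lie in $[1/4,1+2\eta_0]$. On this interval, the denominators are at least $1/4$, and the $\mu$-th summand has derivative $O(|u_\mu|+u_\mu^2)$ in $q_\mu$. Also $\sum_\mu|u_\mu|\le d\sqrt N$. Replacing every $q_\mu$ by $1+\eta$ and dividing by $1+\eta$ yields
$$F(\eta)=s+O(d\sqrt N\varepsilon_1).\tag{18}$$

If $\operatorname{Tr}R_0>1+\eta_0$, then some $s\in(0,d]$ has $\eta=\eta_0$, because $\operatorname{Tr}R_d\le1$. At this $s$, (16) and (18) contradict $F(\eta_0)\le-\kappa d\eta_0/2$. Thus $\operatorname{Tr}R\le1+\eta_0$.

We may now use (18) at $s=0$. With (15), it gives $|\operatorname{Tr}R-1|\lesssim\sqrt N\varepsilon_1/\kappa$. Hence $|u_\mu(q_\mu-1)|\lesssim\varepsilon_2$ at $s=0$.

*Step 3: the square of $R$.* We have $\|(R_0^{(\mu)})^2\|_F\le\|R_0^{(\mu)}\|_F/\nu$ and $\|R-R_0^{(\mu)}\|_F\le1/\nu$. By (F1) and the lower bound on $\|R\|_F$,
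$$|R_0^{(\mu)}x_\mu|^2=\operatorname{Tr}R^2\,\big(1+O(\sqrt d\log d/\nu)\big).$$
This relative error is $O(\varepsilon_2)$. Equation (17) then gives $|Rx_\mu|^2=(1+u_\mu)^2\operatorname{Tr}R^2\,(1+O(\varepsilon_2))$. By (16), this is the last claimed estimate.

Finally, $a_\mu(1+u_\mu)^2=u_\mu+u_\mu^2$, so
$$\operatorname{Tr}R=\operatorname{Tr}(\Theta R^2)=\operatorname{Tr}R^2\Big[d-\sum_\mu u_\mu^2+O(d\sqrt N\varepsilon_2)\Big]\lesssim\kappa d\operatorname{Tr}R^2.\qquad∎$$

For $Q\succeq0$, write $\Gamma(Q)=\operatorname{Tr}Q+\|\mathcal A(Q)\|_2$. This bounds the $\|\cdot\|_2$ norm of the vector $(x_\mu^\top Qx_\mu)_\mu$.

**Lemma 8.** *There are a certificate $\tilde r$ and a matrix $\widetilde S\succeq0$ such that*
$$\|\xi-\tilde r-\mathcal A(\widetilde S)\|_2^2+\langle\Lambda,\widetilde S\rangle\prec\tau^2,\qquad\Gamma(\widetilde S)\prec1/\tau .$$
*Under (1), we also have $\Gamma(\widetilde S)\prec\tau+T_\tau$.*

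*Proof.* Let $\zeta=\xi^\circ\mathbf 1_{\xi^\circ\le N/\tau}$. For $B\in[\tau N/2,\tau N]$ and $T>0$, define $u_\mu>-1$ by
$$\zeta_\mu=Ba_\mu+T(2u_\mu+u_\mu^2),\qquad a_\mu=\frac{u_\mu}{1+u_\mu}.\tag{19}$$
The right side is an increasing bijection from $(-1,\infty)$ onto $\mathbb R$, and both of its terms have the sign of $u_\mu$. Hence $|a_\mu|\le|\zeta_\mu|/B$, and $\sum_\mu a_\mu^2\le d/8$ if $C_0$ is large.

*Choice of $T$ and $B$.* Each $|u_\mu|$ decreases to zero as $T$ increases. So there is a unique $T=T(B)$, continuous in $B$, such that
$$\frac1d\sum_\mu u_\mu^2+\frac\tau T=1.\tag{20}$$
Since $0\le\sum_\mu u_\mu a_\mu\le d$, the continuous function $B\mapsto\frac Bn(d+\sum_\mu u_\mu a_\mu)$ lies between $B/N$ and $2B/N$. It therefore equals $\tau$ for some $B$ in our interval. Fix the smallest such $B$, and set $\tilde r=Ba$ and $\kappa=\tau/T$. Then
$$\Lambda=\tau I-\mathcal A^*(\tilde r)=\frac Bn\,\Theta .$$

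If $\zeta_\mu\le B/2$, then $a_\mu\le1/2$, so $u_\mu\le1$ and $|u_\mu|\le2|a_\mu|$. These samples contribute at most $1/2$ to (20). For every $\zeta_\mu>0$ we have $u_\mu^2\le\zeta_\mu/T$. Therefore
$$T\le2\tau+2N\|\xi\mathbf 1_{\xi>\tau N/4}\|_1\lesssim1/\tau.\tag{21}$$
It follows that $\kappa\gtrsim\tau^2\ge1/N$. Positive $u_\mu$ satisfy $u_\mu^2\le N/(\tau T)\le N^2\kappa$. So Lemma 7 applies, and it shows that $\tilde r$ is a certificate.

*The main part of $\widetilde S$.* Let $Q_0=TR^2/\operatorname{Tr}R^2$. By Lemma 7,
$$\langle\Lambda,Q_0\rangle=\frac{BT\operatorname{Tr}R}{n\operatorname{Tr}R^2}\lesssim\tau T\kappa=\tau^2 .$$
Moreover, $x_\mu^\top Q_0x_\mu$ equals $T(1+u_\mu)^2=T+\zeta_\mu-\tilde r_\mu$ up to relative error $\kappa/\sqrt N$. Hence
$$\|\mathcal A(Q_0)-(\zeta-\tilde r)\|_2\lesssim\frac{\kappa(T+1)}{\sqrt N}\lesssim\tau .$$

*The largest labels.* Let $Q_1=d^{-2}\sum_\mu(\xi_\mu^\circ-\zeta_\mu)x_\mu x_\mu^\top\succeq0$. Then
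$$\operatorname{Tr}Q_1\lesssim N\|\xi\mathbf 1_{\xi>N/\tau}\|_1\lesssim\tau .$$
The samples in this sum have $\tilde r_\mu=0$, so they are independent of $\Lambda$. Since $\operatorname{Tr}\Lambda\lesssim\tau d$, the conditional mean of $\langle\Lambda,Q_1\rangle$ is $\lesssim\tau^2$.

For each $\mu$, the terms of $Q_1$ other than the $\mu$-th form a matrix independent of $x_\mu$, with Frobenius norm $\lesssim\tau$. By (F1), uniformly in $\mu$,
$$\mathcal A(Q_1)_\mu=(\xi^\circ_\mu-\zeta_\mu)\big(1+O_\prec(d^{-1/2})\big)+O_\prec(\tau).$$
Since $d^{-1/2}\le\tau$ and $\|\xi-\xi^\circ\|_2\le\tau$, the matrix $\widetilde S=Q_0+Q_1$ satisfies the first claim.

Finally, (19) gives $|\xi^\circ_\mu-\tilde r_\mu|\le3T+\xi_\mu\mathbf 1_{\xi_\mu>\tau N/4}$. Thus
$$\Gamma(\widetilde S)\prec\tau+T+\|\xi\mathbf 1_{\xi>\tau N/4}\|_2 .$$
By (21), this is $\prec1/\tau$. Under (1), (F4) and (21) bound it by $\tau+T_\tau+\sqrt{\tau T_\tau}\lesssim\tau+T_\tau$. ∎

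### C.5 Results 2(a) and 3

Use the certificate of Lemma 8. That lemma, (F1) and $\tau^2\lesssim K^{1-2\gamma}$ give
$$\mathcal D(S_K+\widetilde S)\prec K^{1-2\gamma}.\tag{22}$$

**Proof of Result 2(a) for $\alpha\le11/10$.** Take $K$ as in (13). Let $S'$ be the average of $zz^\top$ over $\lceil p/2\rceil$ independent vectors $z\sim\mathcal N(0,\widetilde S)$. Given the data, $S'$ has mean $\widetilde S$, and
$$\operatorname{Var}\langle G_\mu,S'\rangle\lesssim\frac{(x_\mu^\top\widetilde Sx_\mu)^2+(\operatorname{Tr}\widetilde S)^2}p .$$
Some realization therefore satisfies
$$\mathcal D(S_K+S')\le\mathcal D(S_K+\widetilde S)+C\,\Gamma(\widetilde S)^2/p .$$
The matrix $S_K+S'$ is positive semidefinite with rank at most $p$, so the same bound holds for every global minimizer. By (5), (22) and Lemma 6,
$$\mathcal E+\|r-\tilde r\|_2^2\prec p^{1-2\gamma}+\tau^{2-1/\gamma}+T_\tau^2/p.\tag{23}$$
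For $\tau=\max(C_0N^{-1/2},b_p)$, the right side is $\lesssim\Psi(p)$ by (4). ∎

**Proof of Result 3.** Take $K=\lceil\tau^{-1/\gamma}\rceil$ and $Q=S_K+\widetilde S$. Since $\operatorname{Tr}S_K\le\sqrt K\lesssim1/\tau$, we have $\Gamma(Q)\prec1/\tau$. By (5), every local minimum has $\Gamma(S)\lesssim1/\tau$.

Average (6) over the $p$ rows of $W$ and apply Cauchy–Schwarz:
$$-\langle\widehat\Lambda,Q\rangle\lesssim\frac{\Gamma(S)\Gamma(Q)}p\prec\frac1{p\tau^2}.$$
The function $\mathcal D$ is convex in $S$, with gradient $\widehat\Lambda$, and $\langle\widehat\Lambda,S\rangle=0$. With (22), this gives
$$\mathcal D(S)\le\mathcal D(Q)-\langle\widehat\Lambda,Q\rangle\prec\tau^{2-1/\gamma}+\frac1{p\tau^2}.$$
For $\tau=C_0N^{-1/2}$ and $p\ge N^{2-1/(2\gamma)}$, the right side is $\lesssim\mathcal E_{\rm B}$. Lemma 6 concludes. No tail assumption was used. ∎

## D Proof of the lower bounds for wide networks

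We prove Results 2(b) and 4 together.

In Result 2(b), the third term of $\Psi$ is a lower bound by Lemma 1. The first term is a lower bound by (F5) if $p\le d/2$, and is dominated by the third otherwise. The second term matters only if $k<4-1/\gamma$ and $\rho<\rho_2$.

Result 1 covers $\rho\le\alpha-1$ in both statements, since $\Psi$ is decreasing. Two cases remain.

- **Case I (Result 2(b)).** Here $\alpha\le11/10$ and $\alpha-1<\rho<\rho_2$. Set $\bar p=p$.
- **Case II (Result 4).** Here $\alpha\ge1+2/k$, $k<3-1/(2\gamma)$ and $\rho>\alpha-1$. Set $\bar p=N$.

Let $b=b_{\bar p}$ and $K_0=b^{-1/\gamma}$. In both cases, $b\ge d^\delta N^{-1/2}$ for some $\delta>0$, and $1\le K_0\le N\le\bar p$. It suffices to prove that every global minimizer satisfies $K_0b^2\prec\mathcal E$. We may restrict attention to minimizers with $\mathcal E\le K_0b^2$.

In Lemma 2 we have $m=\sqrt{\bar pK_0}$ by (4). We also have $\min(p,M)\lesssim\bar p$, because in Case II $M\le nN^{-k/2}\lesssim N$. Hence
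$$b\prec\tau+\sqrt{\mathcal E/K_0}.$$
Fix a small $\varepsilon\in(0,\delta)$. Along any subsequence with $\tau\le d^{-\varepsilon}b$, this inequality proves the claim.

Suppose instead that $\tau>d^{-\varepsilon}b$. By (4),
$$b^2K_0+\tau^{2-1/\gamma}+T_\tau^2/\bar p\lesssim d^{2k\varepsilon}\tau^2K_0.\tag{24}$$
We show that, for every deterministic $K'\le d$,
$$\|P_{K'}\mathcal A^*(r)\|_F\prec\sqrt{K'/N}+d^{k\varepsilon}\tau\sqrt{K_0}.\tag{25}$$
If $\tau>1$, this follows from Lemma 4 and $\|r\|_2\lesssim1$. Otherwise $C_0N^{-1/2}\le\tau\le1$, and Appendix C applies.

*Case I.* We have $p^{1-2\gamma}\le K_0^{1-2\gamma}=b^2K_0$. So (23) and (24) give $\|r-\tilde r\|_2\prec d^{k\varepsilon}\tau\sqrt{K_0}$. We also have $\|r-\tilde r\|_2\lesssim1$. Applying (F2) to $\tilde r$ and Lemma 4 to $r-\tilde r$ proves (25).

*Case II.* Here (13) gives $K=\lceil\tau^{-1/\gamma}\rceil\le N$, and (14) gives $\operatorname{Tr}S_\perp\prec\tau K+T_\tau$. Since $\|S-S_K\|_*\le2\sqrt K\,\|S-S_K\|_F+\operatorname{Tr}S_\perp$, we obtain
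$$N^{-1/2}\|S-S_K\|_*\prec\sqrt{\mathcal E}+\tau^{1-1/(2\gamma)}+T_\tau/\sqrt N .$$
Now (9) with $J=K$, together with (24), proves (25).

Finally, take $K'=\lceil d^{3k\varepsilon}K_0\rceil$, which is at most $d$ for small $\varepsilon$. Both terms on the right of (25) are smaller than $\tau\sqrt{K'}$ by a power of $d$. The second alternative in Lemma 3 therefore fails, and
$$\mathcal E\ge\tfrac12K's_{K'}^2\gtrsim d^{-3k(2\gamma-1)\varepsilon}K_0b^2 .$$
Since $\varepsilon$ can be taken arbitrarily small, $K_0b^2\prec\mathcal E$. This proves Results 2(b) and 4. ∎
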